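# Audited Advantage Learning: Offline Control From a Linear Gap-Increased Critic Under Pushforward Coverage

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gap-increasing operators, such as advantage learning (AL) and its adaptive variant ORAL, replace the optimal Q-function by one of many functions with the same maximum and larger action gaps. We ask whether an agent can learn efficiently when its critic can represent just one of these functions, without knowing which. We study independent transitions with uniformly drawn actions, bounded linear features, and pushforward coverage. We assume neither Bellman completeness nor realizability of the optimal Q-function. For a fixed number of actions, our method, audited AL (AuAL), finds a near-optimal policy in polynomial time whenever the nonzero increased gaps are at least a constant fraction of the critic's norm bound, however small the true gaps are. If the critic has a separate linear value head, no lower bound on the gaps is needed, and the running time is quasi-polynomial for a fixed number of actions. With such a head and a classification oracle, the cost is polynomial in all parameters. Two statistical query lower bounds show that the gap condition cannot be dropped without the value head, and that an exponential dependence on the number of actions is unavoidable in that model.**

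***Index Terms*—Action gap increasing, advantage learning (AL), calibration, computational complexity, offline reinforcement learning (RL), realizability.**

## I. Introduction

Value-based reinforcement learning (RL) usually approximates the optimal action-value function $Q^*$. Much of this function is irrelevant for control, since an agent does not need to know exactly how bad each bad action is. Bellemare et al. [2], building on Baird [3], turned this observation into a family of operators that lower the values of suboptimal actions. ORAL [1] and its predecessor [4] choose the amount of lowering through a gate that varies across state–action pairs.

Different gates lead to different limits, and a critic that cannot represent $Q^*$ may well represent one of them. Bellemare et al. asked whether an agent can profit from searching over their family while it learns. Zhang et al. [1] close by proposing that handcrafted gates be replaced by learned ones. We study the representational question behind both proposals:

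*If the critic can represent the limit of some gap-increasing operator, can a near-optimal policy be learned efficiently from a replay buffer?*

There are two obstacles. The data reflect the true gaps, so regression does not aim at the representable function. Moreover, only the limit is assumed representable, whereas the analysis of fitted iteration needs every intermediate target to be representable. Even when $Q^*$ itself is representable, the standard method that avoids this requirement under our data assumption compares all pairs of candidates [10]. For a linear class, this takes time exponential in the dimension.

We assume throughout that transitions are independent, actions are uniformly drawn, features and weights are bounded, and the data have pushforward coverage. Our contributions are as follows.

First, we show that large increased gaps make the problem tractable. Suppose that a linear critic of norm at most $W$ represents a gap-increased function whose nonzero gaps are at least $B$. For fixed $W/B$ and a fixed number of actions, our method is polynomial in the dimension, the horizon, the coverage constant, and the inverse accuracy (Theorem 1). The true gaps do not enter the bound. To our knowledge, the result is new even when the represented function is $Q^*$.

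Second, we show that a separate linear value head removes the gap condition. For a fixed number of actions, any representable gap-increased function then gives a quasi-polynomial running time, with no dependence on the gate (Theorem 2). Given a classification oracle, a linear optimal state value and a representable optimal policy give polynomial cost for any number of actions (Theorem 3).

Finally, we prove two statistical query lower bounds (Theorem 4). Without the value head, the cost can be exponential in a power of $W/B$, even with two actions. With the value head, it can be exponential in the number of actions.

These results concern a new algorithm. It neither runs the ORAL iteration nor recovers the gate, and its exponents are too large for us to claim practical value.

Section II reviews related work, and Section III fixes the setting. Section IV describes the method, Section V states its guarantees, and Section VI concludes. The proofs are in the Appendix.

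## II. Related Work

One line of research explains gap increasing through error propagation. Farahmand [5] bounded the performance loss using the distribution of true action gaps. AL and its regularized relatives were later shown to average errors across iterations [6], [7], which yields nearly minimax tabular sample complexity at small accuracies [8]. These analyses fix the operator. Under function approximation, they take its fitting errors as given.

A second line concerns offline RL. Fitted iteration needs Bellman completeness, that is, closure of the class under the backup [9]. Realizability and ordinary concentrability are not sufficient [11]. Xie and Jiang [10] proved that realizability of $Q^*$ is statistically sufficient under pushforward coverage, and theirs is the closest result to ours. Other ways to avoid completeness assume a realizable density ratio [12], [13], a simulator with resets [14], or full trajectories together with linear values for every policy [15]. Recent work sharpens the horizon dependence of statistical bounds [16].

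A third line allows model errors proportional to the action gap. The guarantees of Liu et al. [17] for linear bandits require a proportionality constant $O(1/\sqrt d)$. A related condition for linear MDPs appears in [18]. Those works treat exploration, which we do not. We place no upper bound on the ratio between represented and true gaps.

Our method borrows several ideas. Correcting a predictor until it passes a family of tests is multicalibration [21], which we use in its low-degree [22] and decision-based [23] forms. The value update solves a smoothed approximate linear program [24]. Convex constraints on features and occupancies in feature space appear in [25] and [26]. Multiplying the residuals of all actions is the device of TensorPlan [27]. Our polynomial action selector uses Newman's construction [28], as in work on intersections of halfspaces [29], [30]. The lower bounds use the orthogonality argument for statistical queries [31], [32]; see [33] and [34] for related bounds on halfspaces.

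The new ingredient is a reduction of offline control to the calibration of a one-step feature model. The gap-increasing property then allows a low-degree polynomial to certify the one fact about that model that the reduction needs.

## III. Background

### A. Definition

Consider a Markov decision process (MDP) with a measurable state space, $A\ge2$ actions, rewards in $[0,1]$, transition kernel $P$, initial distribution $\mu_0$, and discount $\gamma\in[0,1)$. Put $H=1/(1-\gamma)$. A policy is *$\varepsilon$-optimal* if its expected discounted return from $\mu_0$ is within $\varepsilon$ of the best possible.

*1) Gap-Increasing Operators:* For a function $Q$, write $V(s)=\max_aQ(s,a)$ and $G_Q(s,a)=V(s)-Q(s,a)$. The true gap is $G^*=V^*-Q^*$. With $\mathcal T$ the Bellman optimality operator, a gated AL operator has the form

$$\mathcal T'Q(s,a)=\mathcal TQ(s,a)-\alpha(s,a)\,G_Q(s,a).\tag{1}$$

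AL uses a constant gate, and ORAL uses a gate computed from $Q$.

*2) Data:* We adopt the coverage condition of [10], with uniform actions.

*Assumption 1 (Pushforward Coverage):* The learner receives independent transitions $(s,a,r,s')$, where $s\sim\nu$, $a$ is uniform, and $s'\sim P(\cdot|s,a)$. For a known $C\ge1$, we have $\mu_0\le C\nu$ and $P(\cdot|s,a)\le C\nu$ for all $(s,a)$.

The distribution $\nu$ is unknown, and the learner cannot return to a state. We write $\mathbb E_\nu$ for expectation over $s\sim\nu$ and $\mathbb E$ for expectation over a transition.

*3) Critics:* Let $\phi(s,a),\psi(s)\in\mathbb R^d$ be known features of Euclidean norm at most one. Let $u(s,a)=\langle w,\phi(s,a)\rangle$ and $V_\theta(s)=\langle\theta,\psi(s)\rangle$, where $\|w\|,\|\theta\|\le W$ for a known $W\ge1$. We consider two kinds of critic:

$$\text{linear: } f(s,a)=u(s,a),\qquad \text{dueling: } f(s,a)=V_\theta(s)+u(s,a)-\max_bu(s,b).$$

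The second has a separate value head, as in dueling networks [19] and in the normalized advantage functions [20] used in [1].

### B. Properties

*Definition 1:* A function $f$ is *gap-increased* if $\max_af(s,a)=V^*(s)$ and $G_f(s,a)\ge G^*(s,a)$ for all $s$ and $a$.

For finite MDPs, [2, Theorem 1] shows that if the gate in (1) stays in $[0,\alpha]$ with $\alpha<1$, then every limit point of the iterates is gap-increased. This covers both versions of ORAL [1, Corollary 1].

Conversely, every gap-increased $f$ is a fixed point of (1) for the gate $1-G^*/G_f\in[0,1]$, read as zero where $G_f=0$. This follows from $\mathcal Tf=Q^*$. Every greedy action of a gap-increased function is optimal.

## IV. Methods

### A. Motivation

*1) Toy Example Illustration:* Let $\gamma=0$, and give the states $s=-1,1,2$ probabilities $0.1,0.45,0.45$. Action 0 has mean rewards $(\frac14,\frac14,\frac58)$, and action 1 has mean rewards $(\frac3{16},\frac12,\frac34)$. The critic is affine in $s$ for each action. It cannot represent $Q^*$, but it represents the gap-increased function $f(s,0)=\frac14$, $f(s,1)=\frac{1+s}4$.

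Least squares fits the reward difference $r(s,1)-r(s,0)$ by a line $\ell$ with $\ell(-1)=23/280>0$. It therefore selects the wrong action at $s=-1$. Under fitted AL, the difference between the two action values obeys $\ell_{k+1}=\ell+\alpha\ell_k$. Its limit makes the same mistake for every constant $\alpha\in[0,1)$, even with unlimited data.

*2) What Every Gate Preserves:* Define the residual

$$D_\theta(s,a)=r(s,a)+\gamma PV_\theta(s,a)-V_\theta(s).$$

This is the expected temporal difference of AL at $\alpha=1$. If $V_{\theta^*}=V^*$, then $D_{\theta^*}=-G^*$. The residual is thus nonpositive, and it vanishes at the greedy action of every gap-increased function.

We will learn a model whose residual at the unknown $\theta^*$ nearly vanishes for some action at most states. The model need not be accurate in other respects.

### B. Audited AL

The method takes value features $\psi$ of norm at most one, a radius $R\ge1$ for $\theta$, and a tolerance $\tau$. For a target accuracy $\varepsilon\in(0,1]$, put

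$$\kappa=\frac{\varepsilon}{7C^2H^2}.$$

*1) Feature Model:* Let $Y=(r,\psi(s'))$ and $y(s,a)=\mathbb E[Y|s,a]$. Coverage restricts the possible values of $y$. Define

$$h(v)=\max\{\mathbb E_\nu[\varrho\,\langle v,\psi\rangle]:\ 0\le\varrho\le C,\ \mathbb E_\nu\varrho=1\}.$$

Draw states $z_1,\dots,z_n$ from $\nu$. Let $\mathcal K$ consist of the points within distance $\kappa/(4R)$ of the polytope

$$\Big\{\sum_ip_i\psi(z_i):\ 0\le p_i\le C/n,\ \sum_ip_i=1\Big\}.$$

Appendix A shows that, with high probability, its support function satisfies

$$h(v)\le h_{\mathcal K}(v)\le h(v)+\frac{\kappa\|v\|}{2R}\quad\text{for all }v.\tag{2}$$

A *model* is a map $\hat y=(\hat r,\hat F)$ from state–action pairs into $\mathcal Y=[0,1]\times\mathcal K$. Its residual is

$$\hat D_\theta(s,a)=\langle(1,\theta),x(s,a)\rangle,\qquad x(s,a)=\big(\hat r(s,a),\ \gamma\hat F(s,a)-\psi(s)\big).$$

*2) Audits:* An audit is specified by a vector-valued map $\Phi(s,a)$ of norm at most one. It uses fresh transitions to compute an empirical mean $\hat\Gamma$ within Frobenius distance $\tau$ of

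$$\Gamma=\mathbb E[(Y-\hat y(s,a))\,\Phi(s,a)^\top].$$

The model *passes* if $\|\hat\Gamma\|<2\tau$. Otherwise it is corrected by

$$\hat y(s,a)\leftarrow\operatorname{Proj}_{\mathcal Y}\big(\hat y(s,a)+\tau\,c(s,a)\big),\qquad c(s,a)=\hat\Gamma\Phi(s,a)/\|\hat\Gamma\|.\tag{3}$$

The *gap audit* of degree $m$ uses

$$\Phi(s,a)=e_a\otimes X(s)^{\otimes m},\qquad X(s)=\frac{\big(1,(\phi(s,b))_b,(x(s,b))_b\big)}{4\sqrt A},$$

where $e_a$ is a coordinate vector. For a policy $\pi$ and a weight $0\le\lambda(s)\le C$, the *flow audit* uses the scalar $\Phi(s,a)=\lambda(s)\mathbb I[a=\pi(s)]/C$.

*3) Algorithm:* Start from a constant model and $\theta_1=0$. For $t=1,\dots,T$, where $T=\lceil(4R/\kappa)^2\rceil$, perform the following steps.

1. Let $\pi(s)$ maximize $\hat D_{\theta_t}(s,\cdot)$. Put $\lambda(s)=C$ if this maximum is positive, and $\lambda(s)=1-\gamma$ otherwise.
2. Run the flow audit and the gap audit. As soon as one fails, apply (3) and return to step 1.
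3. Record $\pi_t=\pi$. From fresh transitions, compute $\hat g_t$ within distance $\kappa/(2R)$ of
$$g_t=\mathbb E\big[(1-\gamma)\psi(s)+A\lambda(s)\mathbb I[a=\pi(s)]\,(\gamma\psi(s')-\psi(s))\big].$$
4. Let $\theta_{t+1}$ be the projection of $\theta_t-\frac{R}{4C\sqrt T}\hat g_t$ onto the ball of radius $R$.

The output is the stationary policy $\bar\pi(a|s)=\frac1T\sum_t\mathbb I[\pi_t(s)=a]$.

### C. Extension to General Policy Classes

Suppose that a policy class $\Pi$ has a *classification oracle*, which maximizes $\sum_i c_i\mathbb I[\pi(s_i)=a_i]$ over $\pi\in\Pi$ for given real weights $c_i$. We can then replace the gap audit by an *oracle audit*. It considers the corrections

$$c(s,a)=\pm\tfrac14\,\mathbb I[a=\pi(s)]\,x_j(s,a)\,e_i,\qquad \pi\in\Pi,\quad 0\le i,j\le d.$$

It maximizes the empirical mean of $\langle c,Y-\hat y\rangle$ with $2(d+1)^2$ oracle calls, on a sample large enough that all these means are accurate to $\tau$. The model passes if the maximum is below $2\tau$. Otherwise the maximizer is used as $c$ in (3).

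## V. Theoretical Analysis

Throughout, $\varepsilon\in(0,1]$, the failure probability is $\delta$, and

$$N=10\,ACHW/\varepsilon.$$

*Cost* bounds the number of transitions, the training time, and the time needed to evaluate $\bar\pi$ at a state. We use real arithmetic and count a convex quadratic program as polynomial time.

### A. Reduction to the Gap Audit

*Lemma 1:* Under Assumption 1, suppose that $\|\theta^*\|\le R$, $\mathbb E_\nu|V_{\theta^*}-V^*|\le\kappa/C$, and $\tau\le\kappa/(6AR)$. Suppose also that any model passing an accurate gap audit, or its oracle replacement, satisfies

$$\mathbb E_\nu\min_a|\hat D_{\theta^*}(s,a)|\le\kappa.\tag{4}$$

Then, with probability at least $1-\delta$, AuAL makes at most $10/\tau^2$ corrections and returns an $\varepsilon$-optimal policy.

Condition (4) concerns a single step of the dynamics. The horizon enters only through $\kappa$, so errors do not compound across iterations.

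### B. Learning Guarantees

*Theorem 1 (Large Increased Gaps):* Under Assumption 1, suppose that some linear or dueling critic $f$ is gap-increased. Let $B\in(0,W]$ be known. Suppose that the states at which some gap of $f$ lies in $(0,B)$ have $\nu$-probability at most $N^{-6}$. Then AuAL, with the features and parameters of Appendix B, returns an $\varepsilon$-optimal policy with probability at least $1-\delta$, at cost

$$\operatorname{poly}(d,\log(1/\delta))\cdot N^{O((W/B)\,A\log A)}.$$

The quantity $B$ is a gap of $f$. The true gaps may be arbitrarily small, and $Q^*$ may be arbitrarily complicated on suboptimal actions.

*Theorem 2 (Arbitrary Increased Gaps):* Under Assumption 1, suppose that some dueling critic is gap-increased. Then AuAL, with the parameters of Appendix C, returns an $\varepsilon$-optimal policy with probability at least $1-\delta$, at cost

$$\operatorname{poly}(d,\log(1/\delta))\cdot\exp\big(O(A^6\log^4N)\big).$$

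Here the inequality $G_f\ge G^*$ does the work of a margin. Actions that the critic barely separates from its greedy action are truly almost optimal, so the audit does not have to tell them apart.

*Theorem 3 (Oracle Version):* Under Assumption 1, suppose that $V^*=V_{\theta^*}$ with $\|\theta^*\|\le W$. Suppose that $\Pi$ has Natarajan dimension $d_\Pi$ and contains a policy that is greedy for $Q^*$. Then AuAL with the oracle audit returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. Its cost and number of oracle calls are $\operatorname{poly}(d,d_\Pi,N,\log(1/\delta))$.

*Remark 1:* The greedy policies of a linear head have Natarajan dimension at most $d$ [36, Theorem 29.7]. Polynomially many transitions therefore suffice in the setting of Theorem 2 if computation is unrestricted.

### C. Lower Bounds

A statistical query (SQ) algorithm [31] accesses the data only by asking for means of $[-1,1]$-valued functions of a transition. Each answer may be wrong by at most a tolerance $\tau$.

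*Theorem 4:* There are two families of MDPs, with $\gamma=0$ and $C=1$, such that the following bounds hold for every SQ algorithm that makes $q$ queries of tolerance $\tau$ and is $\varepsilon$-optimal with probability at least $1/2$ on each member.

1. For every positive multiple $n$ of four, the first family has $A=2$, $d=O(n^4)$, $W=O(n^3)$, and $\varepsilon=1/(32(n+1))$. Each member has a gap-increased linear critic whose nonzero gaps are at least $1/16$ and at most $6n^2$ times the true gaps. We have
$$4q/\tau^2+\varepsilon^{-2}\ge\tfrac12n^{n/4}.$$
2. For every $A\ge2$ and $n\ge2A$, the second family has $d=O(An^2)$, $W=O(A^3n)$, and $\varepsilon=1/4$. Each member has a gap-increased dueling critic. We have
$$4q/\tau^2+16\ge\tfrac12\binom n{2A-2}.$$

In the SQ model, part 1 forces a cost of $N^{\Omega((W/B)^{1/3})}$ and rules out an analog of Theorem 2 for linear critics. It also shows that competing with all gates up to $\alpha$ can cost $\exp(\Omega(1/\sqrt{1-\alpha}))$ for those critics. Part 2, with $n\ge A^2$, forces a cost of $N^{\Omega(A)}$ for dueling critics.

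## VI. Conclusion

Under pushforward coverage, the freedom to increase action gaps can be used without choosing a gate and without Bellman completeness. For a fixed number of actions, one representable gap-increased function gives polynomial time when its gaps are large relative to its norm bound. With a separate value head, it gives quasi-polynomial time whatever the size of its gaps.

Several questions remain open. We do not know whether Theorem 2 can be made polynomial for fixed $A$. The exponents in the upper and lower bounds do not match. We also have no efficient algorithm for a linear critic with small gaps and a gate bounded away from one. Whether audits can help neural critics is an empirical question that this article does not test.

## Appendix A
## Proof of Lemma 1

*The set $\mathcal K$:* For $\|v\|\le1$, the conditional value-at-risk formula [35] gives

$$h(v)=\min_{|t|\le1}\{t+C\,\mathbb E_\nu(\langle v,\psi\rangle-t)_+\}.$$

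The support function of the sampled polytope is the same expression under the empirical distribution. By symmetrization, the contraction inequality, and bounded differences [36, Ch. 26], the two differ uniformly by $O(C\sqrt{\log(4/\delta)/n})$ with probability at least $1-\delta/2$.

Choose $n$ to make this at most $\kappa/(4R)$. Enlarging the polytope adds $\kappa\|v\|/(4R)$ to its support function, which proves (2).

Coverage gives $\langle v,P\psi(s,a)\rangle\le h(v)$ for every $v$. Since $\mathcal K$ is closed and convex, $y(s,a)\in\mathcal Y$. Also, $\mathcal K$ lies in the ball of radius two. Hence

$$\|x\|^2\le10,\qquad\|Y-\hat y\|^2\le10,\qquad\|X\|\le1,\qquad|\hat D_\theta|\le4R\ \text{ for }\|\theta\|\le R.$$

*Number of corrections:* Suppose that all estimates have their stated accuracy. Each correction then has $\|c\|\le1$ and $\mathbb E\langle c,y-\hat y\rangle\ge\tau$. Projection onto $\mathcal Y$ cannot increase the distance to $y$. Thus $\mathbb E\|y-\hat y\|^2$ falls by at least $2\tau^2-\tau^2=\tau^2$. It starts at no more than 10, so there are at most $10/\tau^2$ corrections.

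The algorithm therefore needs $O(T+\tau^{-2})$ estimates, and we stop it if it exceeds this budget. Each estimate uses fresh data. The mean of independent vectors of norm at most $b$ is accurate to $t$ with probability $1-\delta'$ after $O(b^2t^{-2}\log(2/\delta'))$ samples, in any dimension. A union bound makes all estimates accurate with probability at least $1-\delta/2$. We work on this event and on (2).

*A lower bound in the model:* Fix a round in which both audits pass. Write $\theta=\theta_t$, $v=\theta^*-\theta$, and $\beta(s)=\min_a|\hat D_{\theta^*}(s,a)|$. We have

$$\hat D_\theta=\hat D_{\theta^*}+\langle v,\psi\rangle-\gamma\langle v,\hat F\rangle.$$

Evaluating at the action that attains $\beta(s)$ and using $\hat F\in\mathcal K$ gives

$$M(s):=\max_a\hat D_\theta(s,a)\ge\langle v,\psi(s)\rangle-\gamma h_{\mathcal K}(v)-\beta(s).$$

Let $\varrho$ attain $h(v)$, and put $\lambda^\circ=1-\gamma+\gamma\varrho$. Then $\lambda^\circ\in[1-\gamma,C]$ and $\mathbb E_\nu\lambda^\circ=1$. The choice of $\lambda$ ensures that $\lambda M\ge\lambda^\circ M$ pointwise. By (2) and (4),

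$$\begin{aligned}\mathbb E_\nu[\lambda M]&\ge(1-\gamma)\langle v,\mathbb E_\nu\psi\rangle+\gamma h(v)-\gamma h_{\mathcal K}(v)-C\kappa\\&\ge(1-\gamma)\langle v,\mathbb E_\nu\psi\rangle-2C\kappa.\end{aligned}\tag{5}$$

*Transfer to the true MDP:* A passed audit has $\|\Gamma\|\le3\tau$. Moreover,

$$D_\theta-\hat D_\theta=\langle(1,\gamma\theta),y-\hat y\rangle,\qquad\|(1,\gamma\theta)\|\le2R.\tag{6}$$

The flow audit therefore gives

$$\big|\mathbb E_\nu[\lambda D_\theta(s,\pi_t(s))]-\mathbb E_\nu[\lambda M]\big|\le6ACR\tau\le C\kappa.\tag{7}$$

By the definition of $g_t$,

$$\mathbb E_\nu[\lambda(D_\theta-D_{\theta^*})(s,\pi_t(s))]=\langle\theta-\theta^*,g_t\rangle+(1-\gamma)\langle v,\mathbb E_\nu\psi\rangle.\tag{8}$$

Let $e=|V_{\theta^*}-V^*|$. Coverage gives

$$|D_{\theta^*}(s,a)+G^*(s,a)|\le C\,\mathbb E_\nu e+e(s).\tag{9}$$

The expectation of $\lambda$ times the right side is at most $2C\kappa$. Combining (5) and (7)–(9), and using $\lambda\ge1-\gamma$ and $G^*\ge0$, we obtain

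$$(1-\gamma)\,\mathbb E_\nu G^*(s,\pi_t(s))\le\langle\theta_t-\theta^*,g_t\rangle+5C\kappa.\tag{10}$$

*Averaging:* We have $\|\hat g_t\|\le4C$. Expanding $\|\theta_{t+1}-\theta^*\|^2$ and telescoping gives

$$\frac1T\sum_t\langle\theta_t-\theta^*,\hat g_t\rangle\le\frac{4CR}{\sqrt T}\le C\kappa.$$

Replacing $\hat g_t$ by $g_t$ adds at most $\kappa$. By (10), $\mathbb E_\nu\sum_a\bar\pi(a|s)G^*(s,a)\le7CH\kappa$.

The performance loss of $\bar\pi$ is $\sum_{k\ge0}\gamma^k\mathbb E_{\bar\pi}G^*(s_k,a_k)$. The law of every $s_k$ is at most $C\nu$. The loss is therefore at most $7C^2H^2\kappa=\varepsilon$. ■

*Implementation:* The model is stored as its list of corrections and is evaluated at a state by replaying them. Tensors need not be formed, because $\langle X^{\otimes m},X'^{\otimes m}\rangle=\langle X,X'\rangle^m$. Likewise, $\psi$ is used only through linear combinations and inner products.

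To project onto $\mathcal K$, project onto the polytope by a quadratic program, and then move toward the original point by at most $\kappa/(4R)$. The cost is thus polynomial in $A$, $C$, $R$, $m$, $1/\kappa$, $1/\tau$, $\log(1/\delta)$, and the cost of a feature inner product.

## Appendix B
## Proof of Theorem 1

Let $u$ be the linear head of the gap-increased critic. Abbreviate $D_a=D_{\theta^*}(s,a)$ and $\hat D_a=\hat D_{\theta^*}(s,a)$, and put

$$v_a=\frac{u(s,a)}{4W}\in[-\tfrac14,\tfrac14],\qquad p_a=\frac{\hat D_a}{4R}\in[-1,1].$$

The *weight* of a polynomial is the sum of the absolute values of its coefficients. We first record what the gap audit guarantees.

*Lemma 2:* Let $t_a(p,v)$ be polynomials of degree at most $m$ and weight at most $L$. A model that passes an accurate gap audit satisfies

$$\Big|\mathbb E_\nu\sum_at_a(p,v)(\hat D_a-D_a)\Big|\le6A^{3/2}RL(4\sqrt A)^m\tau.$$

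*Proof:* Each of $1$, $v_a$, and $p_a$ is a linear functional of $X$ with norm at most $4\sqrt A$. Padding monomials with the constant gives $t_a=\langle k_a,X^{\otimes m}\rangle$, where $\|k_a\|\le L(4\sqrt A)^m$. By (6), the expectation equals $-A\,(1,\gamma\theta^*)^\top\Gamma\sum_ae_a\otimes k_a$. Now use $\|\Gamma\|\le3\tau$. ■

Next, we prove Theorem 1.

*An action selector:* Put $\zeta=N^{-6}$ and $b=B/(8W)$. Consider the ramp that equals $1/8$ on $[-1,-b]$, equals $7/8$ on $[b,1]$, and is linear between them. Jackson's theorem gives a polynomial $P_0$ of degree $O(1/b)$ within $1/8$ of this ramp.

Let $\sigma(z)$ be the probability of a strict majority of successes in $\lceil8\log(1/\zeta)\rceil$ independent trials with success probability $P_0(z)$. This is a polynomial of degree $k=O((W/B)\log N)$ that maps $[-1,1]$ into $[0,1]$. By Hoeffding's inequality, $\sigma\le\zeta$ on $[-1,-b]$ and $\sigma\ge1-\zeta$ on $[b,1]$. Its Chebyshev coefficients have absolute value at most two, so its weight is at most $3^{k+1}$.

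Define

$$\chi_a(v)=\prod_{c<a}\sigma(v_a-v_c-b)\prod_{c>a}\sigma(v_a-v_c+b)\in[0,1].$$

This polynomial has degree at most $(A-1)k$ and weight $2^{O(Ak)}$.

Let $\pi^*(s)$ be the first maximizer of $u(s,\cdot)$, which is an optimal action. Call a state *exceptional* if some gap of $f$ there lies in $(0,B)$. At every other state,

$$\chi_{\pi^*(s)}\ge1-A\zeta\ge\tfrac12,\qquad\chi_a\le\zeta\quad\text{for }a\ne\pi^*(s).\tag{11}$$

*Value features:* Take $m=Ak$. For a dueling critic, use its own $\psi$ and $\theta^*$, with $R=W$. For a linear critic, use

$$\psi(s)=\Big(\frac{(1,(\phi(s,a))_a)}{4\sqrt A}\Big)^{\otimes m}.$$

As in Lemma 2, the function $\sum_a\chi_a(v)u(s,a)$ equals $V_{\theta^*}(s)$ for some $\theta^*$ with norm at most $R=WA^{O(Ak)}$.

Put $U=4AW$ and $e=|V_{\theta^*}-V^*|$. In both cases $|V_{\theta^*}|\le AW$ and $e\le U/2$. By (11), $e\le U\zeta/2$ at nonexceptional states. Hence $\mathbb E_\nu e^2\le U^2\zeta/2$.

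By (2), $|\langle\theta^*,\hat F\rangle|\le AW+\kappa/2$. Thus $|D_a|,|\hat D_a|\le U$. The definition of $N$ gives

$$9AC^2U^2\zeta\le\kappa^2/2.\tag{12}$$

In particular, $\mathbb E_\nu e\le\kappa/C$, as Lemma 1 requires.

*Verification of (4):* Since $G^*(s,\pi^*(s))=0$, inequality (9) gives

$$\mathbb E_\nu D_{\pi^*(s)}^2\le(C+1)^2\mathbb E_\nu e^2\le2C^2U^2\zeta.$$

By (11) and the bound on the exceptional mass, the other actions contribute at most $2AU^2\zeta$ to $\mathbb E_\nu\sum_a\chi_aD_a^2$. This expectation is therefore at most $4AC^2U^2\zeta$.

Using (11), (12), and $\hat D_a^2\le2\hat D_a(\hat D_a-D_a)+D_a^2$, we obtain

$$\begin{aligned}\mathbb E_\nu\min_a\hat D_a^2&\le2\,\mathbb E_\nu\sum_a\chi_a\hat D_a^2+U^2\zeta\\&\le4\,\mathbb E_\nu\sum_a\chi_a\hat D_a(\hat D_a-D_a)+\kappa^2/2.\end{aligned}$$

Apply Lemma 2 with $t_a=4R\chi_ap_a$. A choice $\tau=\kappa^2R^{-2}A^{-O(Ak)}$ makes the last expectation at most $\kappa^2/8$ and satisfies $\tau\le\kappa/(6AR)$. Condition (4) follows by Cauchy–Schwarz.

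Both $R$ and $1/\tau$ are $N^{O((W/B)A\log A)}$, so Lemma 1 completes the proof. ■

## Appendix C
## Proof of Theorem 2

Here $R=W$, $V_{\theta^*}=V^*$, and $D_a=-G^*(s,a)$. Keep $p$ and $v$ from Appendix B, and put $q_a=D_a/(4W)$ and $g_a=\max_cv_c-v_a$. The gap-increasing property gives

$$|q_a|\le g_a\le\tfrac12.\tag{13}$$

Without a margin, we use a selector that is not normalized.

*Lemma 3:* Let $\eta\in(0,\frac12]$, $\iota=\eta^A/2$, and $\ell=\log(1/\eta)$. There are nonnegative polynomials $\chi_a(v)$ of degree $O(A^4\ell^2)$ and total weight $L_0\le\exp(O(A^5\ell^3))$ such that, on $[-\frac14,\frac14]^A$, their sum $Z$ satisfies

$$1\le Z\le L_0,\qquad\sum_a\chi_ag_a^2\le\iota^2Z.$$

*Proof:* Let $J=\lceil\log_2(2/\iota)\rceil$. Let $k_0$ be the least integer with $A2^A9^{-k_0}\le\iota^2/2$. Both are $O(A\ell)$. Following Newman [28], put

$$n(z)=\prod_{j=0}^J(1+2^jz)^{2k_0},\qquad\sigma(z)=\frac{n(z)}{n(z)+n(-z)}.$$

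For $z\ge0$, we have $n(z)\ge1$ and $0\le n(-z)\le n(z)$. If $\iota/2\le z\le1$, then $2^jz\in[\frac12,1]$ for some $j\le J$. That factor shows that $\sigma(-z)\le9^{-k_0}$.

Define

$$\Omega=\prod_{a<c}\big(n(v_a-v_c)+n(v_c-v_a)\big),\qquad\chi_a=\Omega\prod_{c\ne a}\sigma(v_a-v_c).$$

Each denominator cancels a distinct factor of $\Omega$, so $\chi_a$ is a nonnegative polynomial. Its degree is $O(A^2k_0J)$, and its weight is $\exp(O(A^2k_0J^2))$. The total weight also bounds $Z$.

For a maximizer $a^*$ of $v$, we have $\chi_{a^*}\ge1$ and $\chi_{a^*}\ge2^{-A}\Omega$. If $g_a\ge\iota/2$, the factor comparing $a$ with $a^*$ gives $\chi_a\le9^{-k_0}\Omega$. Hence

$$\sum_a\chi_ag_a^2\le(\iota^2/4+A2^A9^{-k_0})Z\le\iota^2Z.\qquad■$$

Next, we prove Theorem 2. The sum $Z$ varies greatly across states, so a small relative error where $Z$ is large could conceal a violation where $Z$ is small. A power of the product of the residuals suppresses such errors.

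Take $\eta=\kappa/(16W)$ and $k=\lceil\log_4(L_0/\eta)\rceil$. Define

$$S(p)=\Big(\eta^{-A}\prod_cp_c\Big)^{2k},\qquad t_a(p,v)=\frac3{\eta^2}\,S(p)\,\chi_a(v)\,p_a.$$

Let $\beta=\min_a|p_a|$. From $p_a(p_a-q_a)\ge(p_a^2-q_a^2)/2$, inequality (13), and Lemma 3,

$$\sum_at_a(p_a-q_a)\ge\frac3{2\eta^2}\,S(p)\,Z\,(\beta^2-\iota^2).$$

There are three cases.

1. If $\beta\ge\eta$, then $S(p)\ge1$. Since $\iota\le\eta/2$, the right side is at least $9/8\ge\beta$.
2. If $\iota\le\beta<\eta$, the right side is nonnegative.
3. If $\beta<\iota$, then $|\prod_cp_c|\le\iota$ and $S(p)\le4^{-k}$. The right side is at least $-4^{-k}L_0\ge-\eta$.

In every case the sum is at least $\beta-2\eta$. Multiplying by $4W$ gives the pointwise inequality

$$\min_a|\hat D_a|\le\sum_at_a(p,v)(\hat D_a-D_a)+\kappa/2.$$

The polynomials $t_a$ have degree $m=O(A^6\log^3N)$ and weight $\exp(O(A^6\log^4N))$. By Lemma 2, a tolerance $\tau=\exp(-O(A^6\log^4N))$ bounds the expectation of the sum by $\kappa/2$, and it can be taken below $\kappa/(6AR)$. Thus (4) holds, and Lemma 1 applies. ■

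## Appendix D
## Proof of Theorem 3

Take $R=W$ and $\tau=\kappa^2/(48A(d+1)W^2)$. By Natarajan's lemma [36, Ch. 29], $\Pi$ induces at most $(nA^2)^{d_\Pi}$ labelings of $n$ states. Symmetrization therefore makes all means in an oracle audit accurate to $\tau$ with polynomially many transitions.

Let $\pi^*\in\Pi$ be greedy for $Q^*$. After a passed audit,

$$\big|\mathbb E[\mathbb I[a=\pi^*(s)]\,x_j\,(y_i-\hat y_i)]\big|\le12\tau\quad\text{for all }i,j.$$

The vectors $(1,\theta^*)$ and $(1,\gamma\theta^*)$ have $\ell_1$ norm at most $2W\sqrt{d+1}$. Since $D_{\theta^*}(s,\pi^*(s))=0$, identity (6) gives

$$\begin{aligned}\mathbb E_\nu\hat D_{\theta^*}(s,\pi^*(s))^2&=A\,\mathbb E\big[\mathbb I[a=\pi^*(s)]\,\hat D_{\theta^*}(\hat D_{\theta^*}-D_{\theta^*})\big]\\&\le48A(d+1)W^2\tau=\kappa^2.\end{aligned}$$

This implies (4), and Lemma 1 applies. ■

## Appendix E
## Proof of Theorem 4

In both families, $\nu=\mu_0$ is uniform on a Boolean cube, $s'$ is an independent draw from $\nu$, and rewards are Bernoulli. The features are the same for all members of a family.

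*Lemma 4:* Consider $M$ instances with mean rewards $r_i(s,a)=r_0(a)+c_a\beta_i(s)$. Suppose that $r_0(a)\in[0,1]$, that $|c_a|,|\beta_i|\le1$, and that the $\beta_i$ are orthogonal in $L^2(\nu)$. Suppose that every instance has optimal value at least $\max_ar_0(a)+2\varepsilon$. Then success with probability at least $1/2$ on every instance requires $4q/\tau^2+\varepsilon^{-2}\ge M/2$.

*Proof:* Fix the algorithm's randomness, and answer all queries as if the mean rewards were $r_0$. For each query, the true answer in instance $i$ differs by $\mathbb E_\nu[\beta_ik]$, where $|k|\le2$ and $k$ does not depend on $i$. By Bessel's inequality, these answers are valid for all but $4q/\tau^2$ instances.

Let $\pi$ be the resulting policy. Its value in instance $i$ is at most

$$\max_ar_0(a)+\mathbb E_\nu\Big[\beta_i(s)\sum_a\pi(a|s)c_a\Big].$$

By Bessel's inequality again, the last term reaches $\varepsilon$ for at most $\varepsilon^{-2}$ instances. Averaging over the randomness proves the claim. ■

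*Part 1:* For $x\in\{\pm1\}^n$, let $z=\sum_ix_i$. Let $k$ be the odd integer in $[3n/4,3n/4+1]$, and let $T_k$ be the Chebyshev polynomial of degree $k$. Define

$$\beta(x)=\Big(\prod_ix_i\Big)\frac{T_k(z/n)}{T_k'(0)\,z/n}.$$

The quotient is a polynomial of degree $k-1\le3n/4$. Every Fourier monomial of $\beta$ therefore contains at least $n/4$ variables. If $z=0$, then $\beta=1$, because $n/2$ is even. Otherwise $|z|\ge2$, and $|T_k'(0)|=k$ gives $|\beta|\le2/3$.

Choose a prime $p\in[n,2n]$, and let states lie in $\{\pm1\}^{[n]\times\mathbb F_p}$. Each polynomial $\omega$ over $\mathbb F_p$ of degree below $n/4$ defines an instance, in which $x_i=s_{i,\omega(i)}$. Two distinct instances share fewer than $n/4$ coordinates, so their functions $\beta$ are orthogonal. There are $p^{n/4}\ge n^{n/4}$ instances.

Set

$$r(s,1)=f(s,1)=\tfrac12,\qquad r(s,0)=\tfrac14+\tfrac5{16}\beta(x),\qquad f(s,0)=\tfrac9{16}-\tfrac14z^2.$$

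If $z=0$, then $f=r$ and action 0 is better by $1/16$. Otherwise action 1 is optimal. The true gap then lies in $[\frac1{24},\frac{11}{24}]$, and the gap of $f$ lies in $[\frac{15}{16},\frac{n^2}4]$. Thus $f$ is gap-increased and has the stated gap bounds.

The function $f$ is linear in $\phi(s,a)=e_a\otimes(1,s)^{\otimes2}/(np+1)$, with $d=O(n^4)$ and norm $O(n^3)$. Since $\Pr(z=0)\ge1/(n+1)$, the optimal value is at least $\frac12+2\varepsilon$. Lemma 4 gives the claim.

*Part 2:* Let states lie in $\{0,1\}^n$. An instance is a set of $2A-2$ coordinates, and $j(s)$ counts the ones among them. Action 0 earns reward one if $j$ is even, and actions $1,\dots,A-1$ earn reward one if $j$ is odd. All other rewards are zero. Thus $V^*=1$, which a constant feature represents.

Put

$$u(s,0)=0,\qquad u(s,a)=1-2\,(j(s)-2a+1)^2\quad\text{for }a\ge1.$$

If $j$ is even, action 0 maximizes $u$, and every other action has gap at least one. If $j$ is odd, action $(j+1)/2$ maximizes $u$, and action 0 has gap one. The associated dueling critic is therefore gap-increased.

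The function $u$ is linear in $e_a\otimes(1,s)^{\otimes2}/(n+1)$, with norm $O(A^3n)$. Apply Lemma 4 with $r_0=\frac12$, $c_0=\frac12$, $c_a=-\frac12$ for $a\ge1$, and the $\binom n{2A-2}$ orthogonal parities $(-1)^{j(s)}$. ■

## References

[1] Z. Zhang et al., "ORAL: Adaptive gap increasing for advantage learning via Occam's razor principle," *IEEE Trans. Neural Netw. Learn. Syst.*, 2025, doi: 10.1109/TNNLS.2025.3626536.

[2] M. G. Bellemare, G. Ostrovski, A. Guez, P. S. Thomas, and R. Munos, "Increasing the action gap: New operators for reinforcement learning," in *Proc. AAAI*, 2016.

[3] L. C. Baird, "Reinforcement learning through gradient descent," Ph.D. dissertation, Carnegie Mellon Univ., 1999.

[4] Z. Zhang, Y. Gan, and X. Tan, "Robust action gap increasing with clipped advantage learning," in *Proc. AAAI*, 2022.

[5] A. Farahmand, "Action-gap phenomenon in reinforcement learning," in *Proc. NeurIPS*, 2011.

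[6] T. Kozuno, E. Uchibe, and K. Doya, "Theoretical analysis of efficiency and robustness of softmax and gap-increasing operators in reinforcement learning," in *Proc. AISTATS*, 2019.

[7] N. Vieillard et al., "Leverage the average: An analysis of KL regularization in reinforcement learning," in *Proc. NeurIPS*, 2020.

[8] T. Kozuno et al., "KL-entropy-regularized RL with a generative model is minimax optimal," 2022, *arXiv:2205.14211*.

[9] R. Munos and C. Szepesvári, "Finite-time bounds for fitted value iteration," *J. Mach. Learn. Res.*, vol. 9, 2008.

[10] T. Xie and N. Jiang, "Batch value-function approximation with only realizability," in *Proc. ICML*, 2021.

[11] D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu, "Offline reinforcement learning: Fundamental barriers for value function approximation," in *Proc. COLT*, 2022.

[12] W. Zhan, B. Huang, A. Huang, N. Jiang, and J. D. Lee, "Offline reinforcement learning with realizability and single-policy concentrability," in *Proc. COLT*, 2022.

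[13] J. Chen and N. Jiang, "Offline reinforcement learning under value and density-ratio realizability: The power of gaps," in *Proc. UAI*, 2022.

[14] Z. Mhammedi, D. J. Foster, and A. Rakhlin, "The power of resets in online reinforcement learning," in *Proc. NeurIPS*, 2024.

[15] V. Tkachuk, G. Weisz, and C. Szepesvári, "Trajectory data suffices for statistically efficient learning in offline RL with linear $q^\pi$-realizability and concentrability," in *Proc. NeurIPS*, 2024.

[16] "Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation," 2026, *arXiv:2612.22753*.

[17] C. Liu, D. Qiao, M. Yin, I. Bogunovic, and Y.-X. Wang, "No-regret linear bandits under gap-adjusted misspecification," 2025, *arXiv:2501.05361*.

[18] H. Liu, A. Tajdini, A. Wagenmaker, and C.-Y. Wei, "Corruption-robust linear bandits: Minimax optimality and gap-dependent misspecification," 2024, *arXiv:2410.07533*.

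[19] Z. Wang et al., "Dueling network architectures for deep reinforcement learning," in *Proc. ICML*, 2016.

[20] S. Gu, T. Lillicrap, I. Sutskever, and S. Levine, "Continuous deep Q-learning with model-based acceleration," in *Proc. ICML*, 2016.

[21] U. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum, "Multicalibration: Calibration for the (computationally-identifiable) masses," in *Proc. ICML*, 2018.

[22] P. Gopalan, M. P. Kim, M. Singhal, and S. Zhao, "Low-degree multicalibration," in *Proc. COLT*, 2022.

[23] S. Zhao, M. P. Kim, R. Sahoo, T. Ma, and S. Ermon, "Calibrating predictions to decisions: A novel approach to multi-class calibration," in *Proc. NeurIPS*, 2021.

[24] V. V. Desai, V. F. Farias, and C. C. Moallemi, "Approximate dynamic programming via a smoothed linear program," *Oper. Res.*, vol. 60, 2012.

[25] R. Shariff and C. Szepesvári, "Efficient planning in large MDPs with weak linear function approximation," in *Proc. NeurIPS*, 2020.

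[26] G. Neu and N. Okolo, "Offline RL via feature-occupancy gradient ascent," in *Proc. AISTATS*, 2025.

[27] G. Weisz et al., "On query-efficient planning in MDPs under linear realizability of the optimal state-value function," in *Proc. COLT*, 2021.

[28] D. J. Newman, "Rational approximation to $|x|$," *Michigan Math. J.*, vol. 11, 1964.

[29] R. Beigel, N. Reingold, and D. Spielman, "PP is closed under intersection," *J. Comput. Syst. Sci.*, vol. 50, 1995.

[30] A. R. Klivans and R. A. Servedio, "Learning intersections of halfspaces with a margin," *J. Comput. Syst. Sci.*, vol. 74, 2008.

[31] M. Kearns, "Efficient noise-tolerant learning from statistical queries," *J. ACM*, vol. 45, 1998.

[32] A. Blum et al., "Weakly learning DNF and characterizing statistical query learning using Fourier analysis," in *Proc. STOC*, 1994.

[33] A. R. Klivans and A. A. Sherstov, "Unconditional lower bounds for learning intersections of halfspaces," *Mach. Learn.*, vol. 69, 2007.

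[34] I. Diakonikolas, D. M. Kane, V. Kontonis, C. Tzamos, and N. Zarifis, "Learning general halfspaces with general Massart noise under the Gaussian distribution," 2021, *arXiv:2108.08767*.

[35] R. T. Rockafellar and S. Uryasev, "Conditional value-at-risk for general loss distributions," *J. Banking Finance*, vol. 26, 2002.

[36] S. Shalev-Shwartz and S. Ben-David, *Understanding Machine Learning: From Theory to Algorithms*. Cambridge Univ. Press, 2014.
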